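# Cold-started coordinate descent for sparse asymmetric least squares can need order $p$ cycles to reach statistical accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse asymmetric least squares (SALES) regression is fitted by a cyclic coordinate descent algorithm that converges linearly. We ask how many cycles this algorithm needs, when started from zero at a fixed penalty level, to satisfy the error bound known for the exact estimator. For every expectile level, we construct a standardized design with $p$ columns that satisfies the restricted eigenvalue condition and on which the coefficient of the only relevant variable stays at zero for order $p$ cycles. The signal is a fixed multiple of the penalty level, sub-Gaussian noise is allowed at the usual choice of penalty, and the exact estimator selects the true model. An upper bound shows that the order $p$ is sharp. If the signal-to-penalty ratio may be of order $\log p$, the design can have arbitrarily small fixed coherence, and order $p/(\log p)^4$ cycles are still needed. For unbounded errors, this version uses a penalty larger by a factor $(\log\log p)^{1/2}$. The results cover the ordinary Lasso and have consequences for stopping rules and for the local linear approximation of the SCAD penalty.

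*Key words and phrases.* Asymmetric least squares, coordinate descent, incoherence, Lasso, lower bound.

## 1. Introduction

Cyclic coordinate descent is a standard way to compute sparse regression estimators [Friedman et al. (2007)]. Gu and Zou (2016) adapted it to the asymmetric squared error loss. They bounded the error of the $L_1$-penalized estimator under a restricted eigenvalue condition, and showed that their algorithm converges at least linearly. They also gave conditions under which two or three steps of the local linear approximation (LLA) return the oracle estimator.

These guarantees do not say how many cycles are needed before the computed vector is as accurate as the estimator. For several other methods, conditions that make estimation easy also make computation fast. Examples are projected and composite gradient methods [Agarwal, Negahban and Wainwright (2012)] and majorize-minimization schemes [Fan et al. (2018)]. Zhao, Liu and Zhang (2018) proved such a result for pathwise coordinate optimization with modified rules for updating the active set. One might hope for a similar guarantee for the plain cyclic algorithm, at least when the columns are nearly orthogonal and the signal is very sparse.

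Existing work on the cyclic algorithm does not settle this. The bounds of Beck and Tetruashvili (2013) and Hong et al. (2017) grow with the dimension. The sharper bounds of Saha and Tewari (2013) and Li et al. (2018) require isotonicity and strong convexity, respectively. The closest lower bound is due to Sun and Ye (2021), who showed that cyclic updating can be slower than randomized updating by a factor of order $p^2$. Their example is an unpenalized quadratic with a dense initial error, so it does not apply to estimating a sparse vector from a zero start. Coordinate descent for the Lasso is also equivalent to Dykstra's algorithm [Tibshirani (2017)], which can stall for arbitrarily long [Bauschke et al. (2020)]. That stalling occurs in fixed dimension as the starting point moves away, which corresponds to a growing signal-to-penalty ratio.

In this paper, we show that the worst-case number of cycles is of exact order $p$ at a fixed, sufficiently large signal-to-penalty ratio. Requiring small coherence changes this by at most logarithmic factors, with a ratio of order $\log p$. In the examples, the response depends on one variable and the exact estimator identifies it, but the algorithm leaves its coefficient at zero. To our knowledge, no lower bound growing polynomially in $p$ was previously known under such statistical conditions.

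Two ingredients of the construction are borrowed. A long product of projections onto slowly turning subspaces can move a vector while almost preserving its length. This classical fact is used, for example, by Kopecká and Paszkiewicz (2017). We use it to make ordinary coordinate updates imitate a step of projected over-relaxation [Cryer (1971)].

Section 2 states the lower and upper bounds, and Section 3 gives their applications. Section 4 explains the construction informally. All proofs are in Section 5.

## 2. The number of cycles in SALES regression

**2.1. Background and setup.** Let $\mathbf y=\mathbf X\beta^*+\varepsilon$, where $\mathbf X=(X_1,\dots,X_p)$ is a fixed $n\times p$ design with rows $\mathbf x_i^{\mathrm T}$. All designs below are *standardized*, meaning that $\|X_j\|_2^2=n$ for every $j$. Write $A=\operatorname{supp}(\beta^*)$ and $s=|A|$. For $\tau\in(0,1)$, put
$$\Psi_\tau(u)=|\tau-I(u<0)|u^2,\qquad \underline c=\tau\wedge(1-\tau),\qquad \bar c=\tau\vee(1-\tau).$$
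The SALES Lasso estimator $\hat\beta$ minimizes
$$F(\beta)=\mathcal L_n(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L_n(\beta)=n^{-1}\sum_{i=1}^n\Psi_\tau(y_i-\mathbf x_i^{\mathrm T}\beta).$$

One *cycle* of the SALES algorithm [Gu and Zou (2016), Algorithm 1] visits $k=1,\dots,p$ in turn. At each visit it applies, one or more times, the update
$$\beta_k\leftarrow\mathbb S_{\lambda/(2\bar c)}\big(\beta_k-(2\bar c)^{-1}\nabla_k\mathcal L_n(\beta)\big),\qquad \mathbb S_v(u)=\operatorname{sgn}(u)(|u|-v)^+.\tag{2.1}$$
Our results hold for every choice of the numbers of inner steps. We take $\beta^0=0$ and write $\beta^t$ for the iterate after $t$ cycles. When $\tau=0.5$, this is the usual coordinate descent algorithm for the Lasso.

Let $\mathscr C=\{\delta:\|\delta_{A^c}\|_1\le3\|\delta_A\|_1\ne0\}$. The restricted eigenvalue, generalized invertibility factor and coherence are
$$\kappa=\inf_{\delta\in\mathscr C}\frac{\|\mathbf X\delta\|_2^2}{n\|\delta\|_2^2},\qquad
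\varrho=\inf_{\delta\in\mathscr C}\frac{\|\mathbf X\delta\|_2^2}{n\|\delta_A\|_1\|\delta\|_\infty},\qquad
\mu(\mathbf X)=\max_{j\ne k}\frac{|X_j^{\mathrm T}X_k|}{n}.$$
Define the event $\mathcal E=\{\|\nabla\mathcal L_n(\beta^*)\|_\infty\le\lambda/4\}$. It has high probability when the errors are i.i.d. sub-Gaussian with $\tau$-expectile zero and $\lambda$ is a large multiple of $(\log p/n)^{1/2}$. On $\mathcal E$, the proof of Theorem 1 of Gu and Zou (2016) shows that $\beta=\hat\beta$ satisfies
$$\|\beta-\beta^*\|_2\le\frac{3s^{1/2}\lambda}{4\kappa\underline c}.\tag{2.2}$$

Let $\mathcal N$ be the number of $t\ge1$ for which $\beta^t$ violates (2.2). We study $\mathcal N$ in terms of $p$ and the signal-to-penalty ratio
$$\Lambda=\frac{\|\mathbf X\beta^*\|_2}{\sqrt n\,\lambda}.$$

**2.2. The lower bound.** The construction has one free parameter $R$, which trades the number of cycles against the coherence.

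**THEOREM 1.** *Let $\tau\in(0,1)$, let $\lambda>0$, and let $R\ge20$ be an even integer. Suppose $n\ge n_0=1040R^2+1$ and $p\ge2^{42}R^8$, and put*
$$T=\lfloor 2^{-42}R^{-8}p\rfloor .$$
*There are a standardized design $\mathbf X$ and a vector $\beta^*$ with a single nonzero entry $\beta^*_{j_*}\in[31R^2\lambda,\,65R^2\lambda]$ such that*
$$\kappa\ge0.09,\qquad \varrho\ge0.3,\qquad \mu(\mathbf X)\le\frac{14+\sqrt{\log p}}{R}.\tag{2.3}$$
*Moreover, the following statements hold for every error vector satisfying*
$$\max_{i\le n_0}|\varepsilon_i|\le\frac{\lambda\sqrt n}{1024R}.\tag{2.4}$$

(1) *The event $\mathcal E$ occurs. The estimator $\hat\beta$ is unique, has support $\{j_*\}$, and satisfies $\|\hat\beta-\beta^*\|_2\le2\lambda$.*

(2) *For all $t\le T$, we have $\beta^t_{j_*}=0$ and $\|\beta^t\|_\infty\le\lambda$.*

(3) *For $2\le t\le T$, we have $\|\beta^t-\beta^{t-1}\|_\infty\le\lambda/T$.*

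Call the errors $\sigma$-sub-Gaussian if $\mathrm P(|\varepsilon_i|>x)\le2e^{-x^2/(2\sigma^2)}$ for all $i$ and all $x>0$. For such errors, (2.4) has probability at least
$$1-2n_0\exp\Big(-\frac{n\lambda^2}{2^{21}\sigma^2R^2}\Big).\tag{2.5}$$
For fixed $R$ and $\lambda\asymp\sigma(\log p/n)^{1/2}$, this tends to one as $p\to\infty$.

REMARK 1. Theorem 1 limits the rate in any linear convergence result. If $\|\beta^t-\hat\beta\|_2\le C\rho^t\|\hat\beta\|_2$ for all $t$ on this example, then part (2) forces $C\rho^T\ge1$. Hence $1-\rho\le(\log C)/T$.

**2.3. The upper bound.** The next result combines a standard sufficient-decrease argument, as in Hong et al. (2017), with the cone argument of Gu and Zou (2016).

**THEOREM 2.** *Suppose $\mathbf X$ is standardized, $\kappa>0$ and $\mathcal E$ occurs. Then $\beta^t$ satisfies (2.2) whenever*
$$\|\beta^t-\beta^{t-1}\|_1\le\lambda/(8\bar c).\tag{2.6}$$
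*Furthermore, $\mathcal N\le64\,\bar c^{\,3}\underline c^{-1}\Lambda^2p$.*

**COROLLARY 1.** *Fix $\tau$. Let $R_0$ be the smallest even integer not less than $20\vee\underline c^{-1/2}$, and fix $\Lambda_0\ge65R_0^2$. Consider all problems with $p$ standardized columns for which $\kappa\ge0.09$, $\Lambda\le\Lambda_0$ and $\mathcal E$ occurs. The largest value of $\mathcal N$ over these problems is of exact order $p$ as $p\to\infty$.*

REMARK 2. The factor $p$ is specific to the cyclic order. Suppose instead that (2.1) is applied to $k$ independent, uniformly chosen coordinates. Theorem 1 of Lu and Xiao (2015) bounds the expected value of $F-\min F$ by
$$\frac{p}{p+k}\big\{\bar c\|\hat\beta\|_2^2+F(0)-\min F\big\}.$$
By (5.7) below, on our example this is at most $\lambda^2$ after the equivalent of $O(R^4)$ cycles, whatever the value of $p$.

## 3. Applications

**3.1. Incoherent designs.** Small coherence is one of the strongest design conditions in common use. It places the eigenvalues of every $k$-column submatrix's Gram matrix, divided by $n$, within $(k-1)\mu(\mathbf X)$ of one. It does not reduce the exponent of $p$.

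**COROLLARY 2.** *Fix $\tau,\mu_0\in(0,1)$. There are constants $c,C>0$ such that the following holds for all large $p$, all $n\ge C\log p$ and all $\lambda>0$. For some standardized design with $\mu(\mathbf X)\le\mu_0$ and some one-sparse $\beta^*$ with $\Lambda\le C\log p$, we have*
$$\frac{cp}{(\log p)^4}\le\mathcal N\le Cp(\log p)^2$$
*in each of the following cases:*

(1) *surely, if $|\varepsilon_i|\le\sigma$ for all $i$ and $\lambda\ge C\sigma(\log p/n)^{1/2}$;*

(2) *with probability at least $1-1/\log p$, if the errors are $\sigma$-sub-Gaussian and $\lambda\ge C\sigma(\log p\,\log\log p/n)^{1/2}$.*

In particular, when $n\asymp\log p$, the number of cycles can be exponential in the sample size.

**3.2. Nonconvex penalized SALES regression.** An LLA step replaces the penalty by $\sum_jp_\lambda'(|\tilde\beta_j|)|\beta_j|$, where $\tilde\beta$ is the current estimate. For the SCAD penalty with parameter $3.7$, the derivative $p'_\lambda$ equals $\lambda$ on $[0,\lambda]$ and vanishes on $[3.7\lambda,\infty)$. Reweighting early or often does not avoid the lower bound.

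**COROLLARY 3.** *In the setting of Theorem 1, assume (2.4) and initialize the SCAD LLA algorithm at zero. If its weighted problems are solved exactly, it reaches the oracle estimator, the minimizer of $\mathcal L_n$ over vectors supported on $A$, in two steps. Suppose instead that each weighted problem is given some number of SALES cycles, started from zero or from the current estimate. If at most $T$ cycles are used in total, the output omits variable $j_*$.*

**3.3. Stopping rules.** A common rule stops when $\|\beta^t-\beta^{t-1}\|_\infty$ is at most some tolerance. By Theorem 1(3), when $T\ge2$, any tolerance of at least $\lambda/T$ stops the algorithm by the second cycle, with the relevant variable missing. By Theorem 2, the tolerance $\lambda/(8\bar cp)$ guarantees (2.2) on $\mathcal E$. Thus the largest tolerance that is always safe has order $\lambda/p$. The $L_1$ criterion (2.6) needs no adjustment for the dimension.

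## 4. How the design works

We build *blocks* of irrelevant columns. In one cycle, a block absorbs a piece of the residual. The loss falls and the penalty rises by almost the same amount, so the objective hardly changes. In the next cycle the block releases the piece, and the following block absorbs it. A *chain* of blocks therefore passes the piece along at one block per cycle. After the last block, the piece returns to the first.

The signal is divided into $M$ orthogonal pieces, each with its own chain. The chains are staggered so that only one piece is in the residual when the relevant column is visited. One piece is too small to activate that column.

A block with order $N$ columns loses a fraction of order $1/N$ at each transfer. Without a correction it would not empty completely in the next cycle. One additional block oscillates with period two and supplies this correction for order $N$ cycles. A fixed number of blocks can thus be reused throughout, which gives a delay proportional to $p$.

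REMARK 3. This is a worst-case construction, and its numerical constants have not been optimized. The order of the columns and the ratio $\beta^*_{j_*}/\lambda$ are chosen adversarially. Only $n_0$ rows of the design are nonzero. For $\tau=0.5$ and i.i.d. Gaussian errors, however, $\mathbf X$ may be multiplied on the left by any orthogonal matrix without changing the law of the iterates. We make no claim about pathwise warm starts, active-set variants or the COSALES algorithm of Gu and Zou (2016), and we do not determine the optimal dependence on $\Lambda$.

## 5. Proofs

We first normalize the problem in Theorem 1. Since $\Psi_\tau(u)=\Psi_{1-\tau}(-u)$, changing the signs of $\mathbf X$, $\mathbf y$ and $\varepsilon$ lets us assume $\tau\ge0.5$. Rows $n_0+1,\dots,n$ of $\mathbf X$ will be zero, and we discard them.

Let $\lambda_0=\lambda/(2\bar c)\in[\lambda/2,\lambda]$. Measure coefficients in units of $\lambda_0$, and responses, errors and residuals in units of $\lambda_0\sqrt n$. The columns become unit vectors $u_j=X_j/\sqrt n$. If $r$ is the current residual, then $\nabla_j\mathcal L_n=-\lambda\langle u_j,\psi(r)\rangle$, where $\psi$ acts entrywise by
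$$\psi(x)=x\quad(x\ge0),\qquad \psi(x)=(\underline c/\bar c)\,x\quad(x<0).$$
Update (2.1) becomes $\beta_j\leftarrow\mathbb S_1(\beta_j+\langle u_j,\psi(r)\rangle)$.

We will analyze the least squares update
$$\beta_j\leftarrow\mathbb S_1(\beta_j+\langle u_j,r\rangle)\tag{5.1}$$
and show that its residual remains entrywise nonnegative. The first inner step of SALES then coincides with (5.1). Further inner steps change nothing, because (5.1) preserves $\beta_j+\langle u_j,r\rangle$.

Put $D=16R^2$ and $M=1024R^2$, so that $\mathbb R^{n_0}=\mathbb R^D\oplus\mathbb R^{M+1}$. Let $\mathbf 1$ be the vector of ones in the first summand, and let $f_0,\dots,f_M$ be the standard basis of the second. Define
$$\mathbf c=\mathbf 1+R(f_0+\dots+f_M).$$

Choose $v_1,v_2\in\mathbb R^D$ with entries $\pm1/(4R)$ as follows. The vector $v_1$ has $17R^2/2$ positive entries and $15R^2/2$ negative entries. The vector $v_2$ has equally many entries of each sign within each of these two sets, which is possible because $R$ is even. Then $v_1,v_2$ are orthonormal, and
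$$\langle v_1,\mathbf 1\rangle=R/4,\qquad \langle v_2,\mathbf 1\rangle=0.$$
Let $P$ be their orthogonal complement in $\mathbb R^D$, and let $P_0=\{v\in P:\langle v,\mathbf 1\rangle=0\}$. The projection of $\mathbf 1$ onto $P$ has norm at least $3R$, and $\dim P_0=D-3$.

The first lemma builds a *group* of unit columns that acts like a single nonnegative coordinate with a prescribed threshold.

**LEMMA 1.** *Let $g\perp P$ be a unit vector with $w=\langle g,\mathbf c\rangle\in[R/10,1.2R]$. There are orthonormal vectors $u_1,\dots,u_K$, with $K\le2R^2$, and a unit vector $a\in\mathbb R^K$, with $0\le a_i\le4/(3w)$, such that*
$$u_i-a_ig\in P,\qquad \sum_ia_iu_i=g,\qquad \langle u_i,\mathbf c\rangle=1.\tag{5.2}$$
*The component of each $u_i$ orthogonal to $P_0$ has norm at most $14/R$.*

*Suppose these columns have coefficients $ha_i$, where $h\ge0$, and that $r-\mathbf c\perp P$. Put $h'=h+\langle g,r-\mathbf c\rangle$. If $h'\ge-3w/2$, then one pass of (5.1) through the group changes the coefficients to $(h')^+a_i$.*

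PROOF. Take $K=\lceil w^2\rceil$, so that $4\le K\le2R^2$. Consider the unit vector proportional to $(1,\dots,1,x)\in\mathbb R^K$. As $x$ goes from $0$ to $1$, the sum of its entries goes continuously from $\sqrt{K-1}$ to $\sqrt K$. Choose $a$ of this form with sum $w$. Then
$$a_i\le(K-1)^{-1/2}\le4/(3w).$$

The vector $q=(1,\dots,1)^{\mathrm T}-wa$ is orthogonal to $a$, and $\|q\|_2^2=K-w^2<1$. There is a linear isometry $J:a^\perp\to P$ with $\langle Jz,\mathbf 1\rangle=\langle z,q\rangle$ for all $z\in a^\perp$. Indeed, if $q\ne0$, send $q/\|q\|_2$ to a unit vector of $P$ whose inner product with $\mathbf 1$ is $\|q\|_2$. Send the rest of an orthonormal basis to orthonormal vectors of $P_0$ that are orthogonal to this image. If $q=0$, use any isometry into $P_0$.

With $e_i$ the standard basis of $\mathbb R^K$, set
$$u_i=a_ig+J(e_i-a_ia).$$
These vectors are orthonormal and satisfy the first two identities in (5.2). Also $\langle u_i,\mathbf c\rangle=a_iw+q_i=1$. The component of $u_i$ orthogonal to $P_0$ has norm at most $a_i+|q_i|/(3R)\le14/R$.

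By orthonormality, updating one member of the group does not change the inner products of the others with the residual. The argument of $\mathbb S_1$ for $u_i$ is therefore
$$ha_i+\langle u_i,r\rangle=1+a_ih'\ge-1,$$
and soft thresholding gives $a_i(h')^+$. □

The second lemma reverses a vector by small projections whose directions lie in a fixed cone.

**LEMMA 2.** *For every integer $N\ge2$, there are $\omega\in[2-3/N,2]$ and points $z_0,\dots,z_{3N}$ in the unit ball of $\mathbb R^3$ such that*
$$z_0=(0,0,1),\qquad z_{3N}=(1-\omega)z_0,\qquad z_{k-1}-z_k=h_kg_k.$$
*Here $0<h_k\le2/N$, and $g_k$ is a unit vector orthogonal to $z_k$ whose coordinates satisfy*
$$g_{k3}\ge0,\qquad g_{k1}+g_{k3}\ge0,\qquad g_{k1}+2g_{k3}\ge6^{-1/2}.\tag{5.3}$$

PROOF. Join the points
$$(0,0,1),\qquad 3^{-1/2}(-1,1,1),\qquad 3^{-1/2}(1,1,-1),\qquad (0,0,-1)$$
in order by shortest arcs on the unit sphere. The lengths of the arcs are less than $1$, $2$ and $1$. Divide each arc into $N$ equal parts, obtaining points $\zeta_0,\dots,\zeta_{3N}$. Put $z_0=\zeta_0$ and $z_k=\langle z_{k-1},\zeta_k\rangle\zeta_k$.

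Let $\phi_k\le2/N$ be the angle between $\zeta_{k-1}$ and $\zeta_k$. Then $h_k=\|z_{k-1}\|_2\sin\phi_k$, and $g_k$ is the backward unit tangent at $\zeta_k$ to the arc containing these two points. Moreover,
$$\omega-1=\prod_k\cos\phi_k\ge1-\tfrac12\sum_k\phi_k^2\ge1-3/N.$$

The backward unit tangents at the two ends of the three arcs are, respectively,
$$\frac{(1,-1,0)}{\sqrt2},\ \frac{(1,-1,2)}{\sqrt6};\qquad
\frac{(-1,-2,1)}{\sqrt6},\ \frac{(-1,2,1)}{\sqrt6};\qquad
\frac{(1,1,2)}{\sqrt6},\ \frac{(1,1,0)}{\sqrt2}.$$
All six satisfy (5.3). On an arc shorter than $\pi$, every backward unit tangent is a nonnegative combination of the two at the ends. The coefficients sum to at least one by the triangle inequality. Hence every $g_k$ satisfies (5.3). □

We now define a *block with direction $e$*. Let $N\ge5R$, and let $e\in\operatorname{span}(f_0,\dots,f_M)$ be a unit vector with $\langle e,\mathbf c\rangle\in[0.98R,1.02R]$. Identify $\mathbb R^3$ with $\operatorname{span}(v_1,v_2,e)$, in this order. By (5.3), the numbers
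$$w_k=\langle g_k,\mathbf c\rangle=Rg_{k1}/4+\langle e,\mathbf c\rangle g_{k3}$$
satisfy
$$R/10\le w_k\le1.2R,\qquad w_k\ge0.73R\,g_{k3}.\tag{5.4}$$
The block consists of the groups that Lemma 1 gives for $g_1,\dots,g_{3N}$, in this order. It has at most $6NR^2$ columns.

We say that the block has *load* $\ell\ge0$ if, for each $k$, the coefficients of its $k$th group are $\ell h_ka_i$, where $a$ is the vector belonging to that group. Its contribution to the fitted values is then $\ell(z_0-z_{3N})=\omega\ell e$. A block with load zero is *empty*.

**LEMMA 3.** *Suppose a block has load $\ell$, the residual $r$ equals one on the first $D$ rows, and $x=\langle e,r-\mathbf c\rangle$ satisfies $|x|\le1.02R$. One pass of (5.1) through the block gives the load and residual*
$$\ell'=(\ell+x)^+,\qquad r'=r-\omega(\ell'-\ell)e.$$
*During the pass, the first $D$ entries of the residual stay positive. The vector of its last $M+1$ entries stays on the segment joining its initial and final values.*

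PROOF. Put $\Delta=\ell'-\ell$, so that $|\Delta|\le|x|$. Suppose the first $k-1$ groups have been updated as claimed. The residual is then $r-\Delta(z_0-z_{k-1})$, and its difference from $\mathbf c$ is orthogonal to $P$. We have $\langle g_k,z_0\rangle=g_{k3}$ and $\langle g_k,z_{k-1}\rangle=h_k$. Thus the quantity $h'$ in Lemma 1 is
$$h'=\ell h_k+xg_{k3}-\Delta(g_{k3}-h_k)=\ell'h_k+(x-\Delta)g_{k3}.$$
If $\ell+x\ge0$, then $\Delta=x$ and $h'=\ell'h_k$. Otherwise $\ell'=0$ and $h'=(\ell+x)g_{k3}$, which lies in $[-3w_k/2,0]$ by (5.4). In both cases Lemma 1 applies and $(h')^+=\ell'h_k$. The first assertion follows by induction.

After $i$ updates in group $k$, the residual is
$$r-\Delta(z_0-z_{k-1})-\Delta h_k\sum_{j\le i}a_ju_j.$$
Each of its first $D$ entries differs from one by at most
$$1.02R\Big(\frac{\sqrt2}{4R}+\frac2N\Big)<1.$$
Its last $M+1$ entries differ from those of $r$ by
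$$-\Delta\Big(\sum_{k'<k}h_{k'}g_{k'3}+h_kg_{k3}\sum_{j\le i}a_j^2\Big)e.$$
The expression in parentheses lies in $[0,\omega]$, because $g_{k3}\ge0$ for all $k$ and $\sum_kh_kg_{k3}=\omega$. □

PROOF OF THEOREM 1. *Step 1: the design.* Set
$$N=\Big\lfloor\frac{p}{6R^2M^2}\Big\rfloor,\qquad \eta=\frac{24}N,\qquad \chi=(1-\eta^2)^{1/2},\qquad \nu=\frac4M.$$
The definition of $T$ gives $N\ge600MT$. Consequently,
$$\eta\le\frac1{25MT}\le\frac{\nu}{100},\qquad 0\le2-\omega\chi^2\le\frac\eta8+2\eta^2\le\frac\eta4.\tag{5.5}$$

Define the noiseless response and the relevant column by
$$y^*=\tfrac32\mathbf 1+\tfrac32Rf_0+(2-\nu)R\sum_{i=1}^Mf_i,\qquad B=\|y^*\|_2,\qquad u_*=y^*/B.$$
We have $63R^2\le B\le65R^2$. The true coefficient is $B$, which is $\lambda_0B\in[31R^2\lambda,65R^2\lambda]$ in the original units.

For $1\le i\le M$ and $1\le m\le M-1$, let block $(i,m)$ have direction
$$\chi f_i+(-1)^m\eta f_0.$$
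The blocks with a given $i$ form *chain $i$*. The columns of the design are, in order:

1. the $D$ standard basis vectors of $\mathbb R^D$;
2. one block with direction $f_0$, called the *oscillator*;
3. the blocks $(i,m)$ with $m<i$, in lexicographic order;
4. the relevant column $u_*$;
5. the blocks $(i,m)$ with $m\ge i$, in lexicographic order;
6. padding columns, which are unit vectors in $P_0$, to bring the total to $p$.

The first five items contain at most $D+1+6NR^2\{M(M-1)+1\}\le6NR^2M^2\le p$ columns.

*Step 2: the design conditions.* Apply an independent uniformly distributed orthogonal transformation of $P_0$ to each group and each padding column, leaving $P_0^\perp$ fixed. This preserves all conclusions of Lemma 1, since $g$ and $\mathbf c$ are orthogonal to $P_0$.

If $U$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|_2\le1$, then $\mathrm P(|\langle U,v\rangle|>x)\le2e^{-dx^2/2}$ [Ball (1997), Lemma 2.2]. Take $d=D-3\ge15R^2$ and $x=\sqrt{\log p}/R$. A union bound over pairs gives a realization in which the $P_0$-components have inner product at most $x$ in absolute value, for every pair of columns that involves a rotated column and does not lie within one group. Fix this realization.

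The components orthogonal to $P_0$ contribute at most $14/R$ for such a pair. Columns in the same group are orthogonal, and so are the standard basis vectors. Finally, every column $u\ne u_*$ is supported on the first $D$ rows, the row of $f_0$, and at most one further row. On these rows $y^*$ has norm at most $7R$, so
$$|\langle u,u_*\rangle|\le1/(9R).$$
This proves the coherence bound.

For $\delta\in\mathscr C$, taking the inner product with $u_*$ gives
$$\Big\|\sum_j\delta_ju_j\Big\|_2\ge\Big(1-\frac1{3R}\Big)|\delta_{j_*}|.$$
Also $\|\delta\|_2^2\le10\delta_{j_*}^2$ and $\|\delta_A\|_1\|\delta\|_\infty\le3\delta_{j_*}^2$. The remaining bounds in (2.3) follow.

*Step 3: the exact estimator.* In the normalized units, (2.4) gives
$$|\varepsilon_i|\le1/(512R)=\nu R/2,\qquad \|\varepsilon\|_2\le1/15.$$
Hence $\|\nabla\mathcal L_n(\beta^*)\|_\infty\le\lambda/15$, and $\mathcal E$ occurs.

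Give $u_*$ the coefficient $B-b$ and set all other coefficients to zero. The residual is $r=bu_*+\varepsilon$. The function $\psi$ is 1-Lipschitz and positively homogeneous, and $u_*$ has nonnegative entries. Therefore
$$\|\psi(r)-\psi(b)u_*\|_2\le1/15.$$
For $\vartheta\in\{0,1\}$, continuity gives a value $b=b_\vartheta$ with $\langle u_*,\psi(r)\rangle=\vartheta$. It satisfies $|\psi(b_\vartheta)-\vartheta|\le1/15$. Every other column then has
$$|\langle u,\psi(r)\rangle|\le\frac{16}{15}\cdot\frac1{9R}+\frac1{15}<1.\tag{5.6}$$

For $\vartheta=1$, we have $b_1\in[14/15,16/15]$ and $B-b_1>0$, so the optimality conditions for $F$ hold. All minimizers have the same fitted values, by strict convexity of $\Psi_\tau$. The strict inequality (5.6) then forces each of them to be supported on $\{j_*\}$, so the minimizer is unique. This proves part (1).

*Step 4: the iterates.* In the first cycle, the $j$th standard basis column receives the coefficient $1/2+\varepsilon_j\in(0,1)$. Afterward, the first $D$ entries of the residual are exactly one. By Lemma 3, every completed block restores these entries. As long as that lemma applies and the coefficient of $u_*$ is zero, the first $D$ coefficients therefore do not move again, and the padding coefficients stay at zero.

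It remains to follow
$$\xi_i=\langle f_i,r\rangle/R-1,\qquad 0\le i\le M,$$
between visits to blocks. The initial values are
$$\xi_0=\alpha_0\in\Big[\frac{1-\nu}2,\frac{1+\nu}2\Big],\qquad \xi_i=\theta_i\in\Big[1-\frac{3\nu}2,1-\frac\nu2\Big]\quad(i\ge1).$$
In this step, loads and the input $x$ of Lemma 3 are measured in units of $R$.

Let $m_t\in\{1,\dots,M\}$ be congruent to $t$ modulo $M$. Since $M$ is even, $m_t$ and $t$ have the same parity. We claim that the following statements hold for each cycle $t\le T$.

(a) From the end of the oscillator's visit until its next visit, $\xi_0=(-1)^t\alpha$, where the amplitude $\alpha$ never increases and $\alpha_0-5M\eta t\le\alpha\le\alpha_0$.

(b) In each chain $i$, block $(i,m_t-1)$ is emptied if $m_t>1$. Block $(i,m_t)$ receives a load in $[\chi\theta_i,\theta_i+\eta]$ if $m_t<M$. All other blocks of the chain stay empty.

(c) The coefficient of $u_*$ stays at zero.

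We argue by induction over successive visits. By (5.5), the bounds in (a) imply $1/4\le\alpha\le0.51$. Under (b), each chain has at most one nonempty block. If chain $i$ has none, then $\xi_i=\theta_i$. If it has one, with load $\ell$, then $\ell\le1$ and $\xi_i=\theta_i-\omega\chi\ell$. In that case (5.5) gives
$$-1\le-\theta_i-2\eta\le\xi_i\le-\theta_i+\eta/4\le-1+2\nu.\tag{$*$}$$
Thus $|\xi_i|\le1$ for all $0\le i\le M$. Every input has $|x|\le1+\eta$, so Lemma 3 applies. There are five kinds of visit.

*The oscillator.* Let its load be $\ell_0$. Its input in cycle $t$ is $\xi_0=(-1)^{t-1}\alpha$. If $t$ is odd, then $\ell_0+\xi_0\ge0$.

If $t$ is even, every nonempty chain block has odd $m$, so its fitted values have a negative $f_0$-component. It follows that $-\alpha=\xi_0\ge\alpha_0-\omega\ell_0$, and hence
$$\ell_0\ge(\alpha_0+\alpha)/\omega\ge\alpha.$$
Again $\ell_0+\xi_0\ge0$. In both cases Lemma 3 replaces $\xi_0$ by $(1-\omega)\xi_0$. The sign changes, and the amplitude falls by at most $2-\omega\le\eta/8$.

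*Block $(i,m_t-1)$, when $m_t>1$.* It has a load $\ell\in[\chi\theta_i,1]$ from the previous cycle. Its input is
$$x=\chi(\theta_i-\omega\chi\ell)-\eta\alpha.$$
By (5.5),
$$\ell+x\le\ell(2-\omega\chi^2)-\eta\alpha\le\eta/4-\eta\alpha\le0.$$
The block is emptied, $\xi_i$ returns to $\theta_i$, and the amplitude falls by $\omega\ell\eta\le2\eta$.

*Block $(i,m_t)$, when $m_t<M$.* The chain is empty when this block is reached. Its input is $x=\chi\theta_i+\eta\alpha$, which becomes its load. This lies in the interval stated in (b). The amplitude falls by $\omega x\eta\le2\eta$.

*Any other block of chain $i$.* The blocks of a chain are visited in increasing order of $m$. The present block is therefore empty, and another block of the chain is nonempty. By $(*)$, the input is at most $\chi(-1+2\nu)+\eta<0$, so nothing changes.

*The relevant column.* In chain $i$, exactly the blocks with $m<i$ have been visited in this cycle. If $m_t<i$, block $(i,m_t)$ has already been loaded. If $m_t>i$, block $(i,m_t-1)$ has not yet been emptied. Only chain $i=m_t$ is empty.

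By $(*)$, we have $0\le\langle f_i,r\rangle\le2\nu R$ for $i\notin\{0,m_t\}$. The other two entries lie in $[0,2R]$. Hence
$$0\le\langle y^*,r\rangle\le\tfrac32D+3R^2+4R^2+4M\nu R^2=47R^2<B.$$
Thus $|\langle u_*,r\rangle|<1$, and the coefficient stays at zero.

The total fall in amplitude during one cycle is at most $\eta/8+4M\eta\le5M\eta$. This completes the induction for (a)–(c).

The initial residual is nonnegative, and it remains so during the first $D$ updates. Between blocks, all $\xi_i\ge-1$. Lemma 3 now shows that the residual is entrywise nonnegative after every individual update in the first $T$ cycles. The run of (5.1) is therefore also the run of SALES.

Finally, all chain loads are at most one. The oscillator's load satisfies $\omega\ell_0\le2\alpha_0+2M\eta$, so it is also at most one. Every coefficient in a block consequently lies between $0$ and
$$R\cdot\frac2N\cdot\frac{14}R=\frac{28}N\le\frac1T.$$
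The first $D$ coefficients lie in $(0,1)$ and are constant after the first cycle. Multiplying by $\lambda_0\le\lambda$ proves parts (2) and (3). □

We return to the original units for the remaining proofs.

PROOF OF THEOREM 2. Fix a cycle and write $d=\beta^t-\beta^{t-1}$. At the visit to coordinate $k$, let $\phi$ be $\mathcal L_n$ as a function of that coordinate. The difference quotients of $\phi'$ lie in $[2\underline c,2\bar c]$. The map in (2.1) is thus a nondecreasing contraction, and its fixed point minimizes $H=\phi+\lambda|\cdot|$. The inner iterates move monotonically toward this minimizer without passing it.

Since $H$ is $2\underline c$-strongly convex, the visit lowers the objective by at least $\underline c\,d_k^2$. Summing over $k$ gives
$$F(\beta^{t-1})-F(\beta^t)\ge\underline c\|d\|_2^2\ge\underline c\|d\|_1^2/p.$$

Suppose the last inner step at coordinate $k$ goes from $b$ to $b'$. Its optimality condition gives
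$$\phi'(b')-\phi'(b)-2\bar c(b'-b)\in\partial H(b').$$
This number has absolute value at most $2\bar c|b'-b|\le2\bar c|d_k|$. A later change of coordinate $j$ alters $\nabla_k\mathcal L_n$ by at most $2\bar c|d_j|$, by the Cauchy–Schwarz inequality. Hence some $v\in\partial F(\beta^t)$ satisfies $\|v\|_\infty\le2\bar c\|d\|_1$.

If (2.6) holds, then $\|v-\nabla\mathcal L_n(\beta^*)\|_\infty\le\lambda/2$ on $\mathcal E$. For $\delta=\beta^t-\beta^*$, it follows that
$$\frac{2\underline c}{n}\|\mathbf X\delta\|_2^2\le\langle\nabla\mathcal L_n(\beta^t)-\nabla\mathcal L_n(\beta^*),\delta\rangle\le\frac{3\lambda}2\|\delta_A\|_1-\frac\lambda2\|\delta_{A^c}\|_1.$$
Therefore $\delta=0$ or $\delta\in\mathscr C$, and $2\underline c\kappa\|\delta\|_2^2\le\frac32\lambda s^{1/2}\|\delta\|_2$. This proves (2.2).

To count the other cycles, put $F_0=\mathcal L_n(\beta^*)-\langle\nabla\mathcal L_n(\beta^*),\beta^*\rangle$. Convexity and $\mathcal E$ give $F(\beta)\ge F_0$ for all $\beta$. Since $\Psi_\tau'$ is $2\bar c$-Lipschitz, we also have $F(0)\le F_0+\bar c\|\mathbf X\beta^*\|_2^2/n$. Thus
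$$F(0)-\min F\le\bar c\,\Lambda^2\lambda^2.\tag{5.7}$$
Each cycle that violates (2.6) lowers $F$ by more than $\underline c\lambda^2/(64\bar c^{\,2}p)$. Comparing with (5.7) gives the bound on $\mathcal N$. □

PROOF OF COROLLARIES 1 AND 2. The upper bounds follow from Theorem 2. In Theorem 1 we have $\Lambda\le65R^2$. If $R\ge R_0$ and (2.4) holds, then for all $t\le T$,
$$\|\beta^t-\beta^*\|_2\ge31R^2\lambda>\frac{3\lambda}{4(0.09)\underline c}.$$
Hence $\mathcal N\ge T$. Taking $R=R_0$ proves Corollary 1.

For Corollary 2, let $R$ be the smallest even integer not less than
$$R_0\vee\frac{14+\sqrt{\log p}}{\mu_0}.$$
Then $R^2\asymp n_0\asymp\log p$ and $T\asymp p/(\log p)^4$. For sufficiently large $C$, condition (2.4) always holds in case (1). By (2.5), it holds with probability at least $1-1/\log p$ in case (2). □

PROOF OF COROLLARY 3. The first exact LLA step returns $\hat\beta$, whose only nonzero entry exceeds $3.7\lambda$. The second step therefore puts weight zero on $j_*$ and weight $\lambda$ on every other coordinate. By (5.6) with $\vartheta=0$, its unique solution is the oracle estimator. The nonzero entry of that estimator is $\lambda_0(B-b_0)>3.7\lambda$, since $b_0\le1/15$. Subsequent steps leave it unchanged.

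For the second assertion, Theorem 1(2) shows that all SCAD weights computed from $\beta^t$ equal $\lambda$ when $t\le T$. By induction, each LLA estimate is $\beta^t$ for some $t$ not exceeding the number of cycles used so far. Its $j_*$th entry is therefore zero. □
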